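# Stability of Constrained Kullback–Leibler Estimation; Lorentzian Weights, and a Zero–One Counterexample

Claude

*Autonomous unpublished manuscript*

SUMMARY. — The three-state duality theorem of Charnes and Cooper for finite Kullback–Leibler estimation is sharpened to a linear error bound, valid whether or not the finite dual infimum is attained. Suppose the constraint rows are non-negative integer $n$-vectors of sum $d$, and the weights lie within a factor $\kappa$ of the coefficients of a Lorentzian polynomial. The constant is then at most $260\,\kappa^6n^{3/2}d^2$, however many rows there are. This covers the bases of every matroid. An example shows that polynomial constants are impossible in general, even for zero–one rows, equal weights and facet coefficients $0,\pm1$. For arbitrary probability models with full-dimensional support, an explicit linear bound holds at most mean vectors. These results answer a question of Straszak and Vishnoi.

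## 0. INTRODUCTION

In [1] Charnes and Cooper paired the estimation problem

$$\max\ v(\delta)=\sum_i\delta_i\Big(1-\ln\frac{\delta_i}{c_i}\Big),\qquad A^{T}\delta=b,\quad \delta\ge0,\tag{0.1}$$

with the unconstrained minimization of

$$\mathscr C(z)=\sum_i c_ie^{A_iz}-b^{T}z .\tag{0.2}$$

Here $A$ is an $m\times n$ matrix with rows $A_i$, and $c>0$. They found three mutually exclusive and collectively exhaustive ("MECE") states: $\mathscr C$ is unbounded below, has a finite infimum only, or has a minimum. Csiszár and Matúš [2] have carried the qualitative theory to general measures and integrands.

That theory does not say how the estimate responds to an error in $b$. The question is delicate because minimizers escape to infinity near the second state, and because $m$ is often exponential in $n$. The best general answer known to us is due to Straszak and Vishnoi [3]; see [4] for an extension of their underlying bound on near-minimizers. They treat probability distributions on integer points whose convex hull is described by inequalities with polynomially bounded integer coefficients. They show that a change $\varepsilon$ in the prescribed mean moves the estimate by at most $R\sqrt\varepsilon$ in $\ell_1$. The factor $R$ is polynomial in $n$, $\ln(1/\varepsilon)$, $\ln m$ and the bit length of the weights. They ask whether $\sqrt\varepsilon$ can be improved to $\varepsilon$.

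Here we answer this question and incorporate the answer in the duality theorem (Theorem 4). For each fixed $A$ a linear bound follows quickly from a formula of Dikin, but its constant can be exponential in $n$. Our principal result is that for weights within a factor $\kappa$ of Lorentzian ones, the constant is polynomial in $n$, $\kappa$ and the degree (Theorem 3). It does not otherwise depend on the weights, nor on $b$ or $\varepsilon$. The proof rests on the work of Brändén and Huh [5] and of Anari, Liu, Oveis Gharan and Vinzant [6]. Its new steps are a bound on the positive correlation of two counts by the *product* of their variances, and a separation of rare from common fluctuations.

We also show that some such hypothesis is needed: over the whole class considered in [3], the exponent $1/2$ cannot be raised (Theorem 5). Within that class, however, when the hull is full-dimensional, a linear bound with polynomial constant holds outside a small proportion of the mean vectors (Theorem 6).

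## 1. EXISTENCE OF LIPSCHITZ CONSTANTS

Assume $A\neq0$, and let $\|\cdot\|$ denote the $\ell_1$ norm. Put

$$\delta_i(z)=c_ie^{A_iz},\qquad Q=\{A^T\delta:\delta\ge0\},\qquad Q^\circ=\{A^T\delta:\delta>0\}.$$

Thus $Q^\circ$ is the relative interior of $Q$. We take the following from Theorem 4 of [1] and its proof.

(a) If $b\notin Q$, then $\mathscr C$ is unbounded below. If $b\in Q$, then (0.1) has a unique solution $\delta^*(b)$, and $\inf\mathscr C=\max v$.

(b) $\mathscr C$ has a minimum iff $b\in Q^\circ$, and then $\delta^*(b)=\delta(z^*)$ at every minimizer $z^*$. In particular $\delta(z)=\delta^*(A^T\delta(z))$ for all $z$.

(c) If $b\in Q\setminus Q^\circ$, then $\delta(z)\to\delta^*(b)$ along some ray.

Let $K(A,c)$ be the least $K$ such that

$$\|\delta^*(b)-\delta^*(b')\|\le K\|b-b'\|\qquad\text{for all } b,b'\in Q.\tag{1.1}$$

**LEMMA 1.** *Inequality (1.1) holds iff, for all $z,y\in\mathbb R^n$,*

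$$\sum_i\delta_i(z)\,|A_iy|\le K\,\Big\|\sum_i\delta_i(z)(A_iy)A_i\Big\|.\tag{1.2}$$

*Proof.* We may restrict $z,y$ to the row space of $A$. There $z\mapsto A^T\delta(z)$ has a positive definite Jacobian, and by (b) it is a diffeomorphism onto $Q^\circ$. Condition (1.2) says that the derivative of $\delta^*$ has norm at most $K$ on $Q^\circ$. As $Q^\circ$ is convex, this is equivalent to (1.1) on $Q^\circ$. By (c), the inequality passes to $Q$ in the limit.

Let $\chi(A)$ be the maximum of $\|x\|/\|A^Tx\|$ over the non-zero $x$ supported on linearly independent rows.

**THEOREM 1.** $\displaystyle\sup_{c>0}K(A,c)=\chi(A)$.

*Proof.* Put $x_i=\delta_i(z)A_iy$ and $w=A^Tx$. For each row basis $B$, let $x^B$ be the solution of $A^Tx^B=w$ supported on $B$. Let $\tilde A$ consist of a maximal independent set of columns of $A$. The Cauchy–Binet formula of Dikin [7] and of Ben-Tal and Teboulle [8] states that

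$$x=\sum_B\pi_Bx^B,\qquad \sum_B\pi_B=1,\qquad \pi_B\propto(\det\tilde A_B)^2\prod_{i\in B}\delta_i(z).$$

Hence $\|x\|\le\chi(A)\|w\|$, which is (1.2).

Conversely, take a basis $B$ and a vector $w$ with $\|x^B\|=\chi(A)\|w\|\ne0$. Set $z=0$ and $c_i=1$ on $B$, let $c_i\to0$ off $B$, and choose $y$ each time so as to produce this $w$. Then $\pi_B\to1$, so $x\to x^B$.

## 2. LORENTZIAN WEIGHTS

In this section the rows of $A$ are non-negative integer vectors with common sum $d\ge1$, and

$$f_c(t)=\sum_ic_i\,t^{A_i},\qquad t^{A_i}=t_1^{a_{i1}}\cdots t_n^{a_{in}}.$$

Fix $z$ and $y$. Let $x$ be a random row, drawn with probabilities proportional to $\delta_i(z)$, and put

$$\ell=y^Tx,\qquad w=\mathrm E(\ell x),\qquad \varepsilon=\|w\|.$$

Then (1.2) reads $\mathrm E|\ell|\le K\varepsilon$.

A *count* is a sum of the $x_j$ over a set of indices. Number the coordinates so that $y_1\ge\dots\ge y_n$. For $k<n$ set

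$$X_k=x_1+\dots+x_k,\qquad V_k=\operatorname{Var}X_k,\qquad g_k=y_k-y_{k+1}\ge0 .$$

Then $\ell=dy_n+\sum_kg_kX_k$. Since $d\,\mathrm E\ell=\sum_jw_j$, we have

$$\operatorname{Cov}(X_k,\ell)=(1-p)\sum_{j\le k}w_j-p\sum_{j>k}w_j,\qquad p=\mathrm EX_k/d\in[0,1].$$

Therefore

$$|\mathrm E\ell|\le\varepsilon,\qquad|\operatorname{Cov}(X_k,\ell)|\le\varepsilon.\tag{2.1}$$

We also note that an integer variable $X$ and an independent copy $X'$ satisfy

$$\mathrm E|X-\mathrm EX|\le\mathrm E|X-X'|\le\mathrm E(X-X')^2=2\operatorname{Var}X.\tag{2.2}$$

Call $f$ *Rayleigh* if $f\,\partial_j\partial_kf\le\partial_jf\,\partial_kf$ on the positive orthant for all $j\ne k$. Homogeneous real stable polynomials with non-negative coefficients are Rayleigh [9].

**THEOREM 2.** *If $f_c$ is Rayleigh, then $K(A,c)\le2n-1$. For each $n\ge2$ there is a Rayleigh example with $K(A,c)\ge n-1$.*

*Proof.* The hypothesis says that distinct coordinates of $x$ have non-positive covariance. For $k<l$, the variables $X_k$ and $d-X_l$ are counts of disjoint sets, so $\operatorname{Cov}(X_k,X_l)\ge0$. By (2.1), $g_kV_k\le\varepsilon$; this is the familiar bound on an electrical current across a level cut. Now (2.2) gives

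$$\mathrm E|\ell|\le\varepsilon+2\sum_kg_kV_k\le(2n-1)\varepsilon .$$

For the example take $f_c=\prod_{j<n}(t_j+t_{j+1})$. Let each factor independently choose its second variable with probability $h$. The resulting law is an estimate $\delta^*$, also in the limit $h=0$. Between $0$ and $h$ the mean moves by $h(e_n-e_1)$, while the law moves a distance $2(1-(1-h)^{n-1})$. Let $h\to0$.

Matroids need not be Rayleigh, so they require a different argument. A form of degree $d$ is *Lorentzian* if it is a limit of forms with all coefficients positive whose partial derivatives of order $d-2$ have non-singular Hessians with exactly one positive eigenvalue. For $d=1$ only non-negativity is required. We use these results of [5, §§2–3].

(L1) Partial differentiation, and substitution of non-negative linear forms for the variables, preserve the Lorentzian property.

(L2) The coefficients of a Lorentzian form in two variables are a log-concave sequence.

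(L3) Polarization preserves the Lorentzian property. It replaces each $t_j^a$ by the average of the square-free monomials of degree $a$ in $d$ new variables $t_{j1},\dots,t_{jd}$.

(L4) The basis generating polynomial of every matroid is Lorentzian.

We need one further result [6, Theorem 1.1], combined with the equivalence of the Lorentzian property and strong log-concavity for forms [5]. Let $B$ be a random $d$-set with Lorentzian generating polynomial. Delete a uniformly chosen element, and draw $B'$ independently from the conditional law of $B$ given the remaining $(d-1)$-set. Put $\mathcal E(h)=\frac12\mathrm E(h(B)-h(B'))^2$. Then, for every function $h$,

$$\mathcal E(h)\le\operatorname{Var}h\le d\,\mathcal E(h).\tag{2.3}$$

The right inequality is the cited spectral gap. The left one holds because $\mathcal E(h)$ is an expected conditional variance.

**LEMMA 2.** *If $\mathrm E\,t^x$ is Lorentzian of degree $d$, every count has variance at most $d/2$. Moreover, for all $g_k\ge0$,*

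$$\sum_kg_k^2V_k\le d\operatorname{Var}\sum_kg_kX_k .$$

*Proof.* By (L3), $x$ is the vector of block sizes of a random $d$-set to which (2.3) applies. A count changes by at most $1$ from $B$ to $B'$, which gives the first claim. The sets defining the $X_k$ are nested, so their non-zero changes all have the same sign. Thus $\mathcal E(\sum g_kX_k)\ge\sum g_k^2\,\mathcal E(X_k)$. Apply (2.3) to both sides.

Write $U(X)=\min(\operatorname{Var}X,1)$.

**LEMMA 3.** *Let $\mathrm E\,t^x$ be Lorentzian of degree $d$. If $X,Y$ are counts of disjoint sets and $(X',Y')$ is an independent copy, then*

$$C:=\tfrac12\,\mathrm E\big[(X-X')(Y-Y')\big]_+\le50\,d\,U(X)\,U(Y).$$

*Proof.* By (L1), $F=\mathrm E\,t_1^Xt_2^Yt_3^{d-X-Y}$ is Lorentzian. By continuity we may assume that $p(i,j)=\mathrm P(X=i,Y=j)$ is positive whenever $i,j\ge0$ and $i+j\le d$. By symmetry we may assume $V:=\operatorname{Var}X\le W:=\operatorname{Var}Y$.

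Suppose first that $W\ge1/20$. By (2.2), $C\le\frac d2\mathrm E|X-X'|\le dV$. By Lemma 2, $C\le\sqrt{VW}\le d/2$. Hence $C\le d\,U(X)\le20d\,U(X)U(Y)$.

Now let $W<1/20$. We shall use the inequality

$$p(i,j)\,p(i+1,j+1)\le2\,p(i+1,j)\,p(i,j+1),\tag{2.4}$$

a coefficient form of the correlation bounds of [5] and [10]. To verify it, let $h=d-i-j\ge2$, and let $H$ be the Hessian of $\partial_1^i\partial_2^j\partial_3^{h-2}F$. Its entries are positive and it has just one positive eigenvalue. So $(u^THe_3)^2\ge H_{33}\,u^THu$ for all $u$. The choice $u=(H_{23},H_{13},0)^T$ yields $H_{12}H_{33}\le2H_{13}H_{23}$. On cancelling factorials, this is (2.4) with the smaller constant $2(h-1)/h$.

Let $\xi,\eta$ be the deviations of $X,Y$ from their modes, and put $p_{ij}=\mathrm P(\xi=i,\eta=j)$. We have $\mathrm P(X=X')\le\mathrm P(\xi=0)$ and $\mathrm P(\xi=0)\,\mathrm E|\xi|\le\mathrm E|X-X'|$. So (2.2) gives

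$$\mathrm P(\xi\ne0)\le2V<\tfrac1{10},\qquad \mathrm E|\xi|\le\tfrac{20}9V.$$

The same holds for $\eta$ and $W$; in particular $p_{00}\ge4/5$. Expanding the product in $C$,

$$C\le\mathrm E(\xi\eta)_++\mathrm E|\xi|\,\mathrm E|\eta|\le\mathrm E(\xi\eta)_++5VW.\tag{2.5}$$

By (L1) and (L2), the law of $\xi$ is log-concave, and so is each sequence $j\mapsto p_{ij}$. The first fact gives $\mathrm P(\xi=\pm i)\le\sigma^i$, where $\sigma=20V/9<1/9$. The event $|\xi|\ge2$ therefore contributes to $\mathrm E(\xi\eta)_+$ at most

$$2d\sum_{i\ge2}i\sigma^i\le\frac{4d\sigma^2}{(1-\sigma)^2}\le25\,dV^2\le25\,dVW .$$

Next put $\rho=5W<1/4$. From (2.4) we get $p_{11}\le\rho\,p_{10}$ and $p_{-1,-1}\le\rho\,p_{-1,0}$. Log-concavity then gives $p_{1j}\le\rho^jp_{10}$ and $p_{-1,-j}\le\rho^jp_{-1,0}$ for all $j\ge1$. The event $|\xi|=1$ thus contributes at most

$$(p_{10}+p_{-1,0})\frac{\rho}{(1-\rho)^2}\le18\,VW .$$

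By (2.5), $C\le(25d+23)VW\le50\,dVW$.

**THEOREM 3.** *If $c^0\le c\le\kappa c^0$ and $f_{c^0}$ is Lorentzian, then*

$$K(A,c)\le260\,\kappa^6n^{3/2}d^2 .$$

*Proof.* The law of $x$ is pointwise within a factor $\kappa$ of the law proportional to $c^0_ie^{A_iz}$. By (L1), Lemmas 2 and 3 apply to the latter. Passing from one law to the other changes variances, and hence $U$, by a factor at most $\kappa$. It changes $C$ by a factor at most $\kappa^2$. Note also that $\operatorname{Cov}(X,Y)\le C$.

Put $\Lambda=\kappa^2d$, $\Gamma=50\kappa^4d$ and $U_k=U(X_k)$. For every index set $J$ and all $k\neq l$ we obtain

$$\sum_{k\in J}g_k^2V_k\le\Lambda\operatorname{Var}\sum_{k\in J}g_kX_k,\qquad \operatorname{Cov}(X_k,X_l)\ge-\Gamma U_kU_l .\tag{2.6}$$

Let $\tau=1/(4n^2\Lambda\Gamma^2)$. Split the indices into $I=\{k:V_k<\tau\}$ and its complement $J$, and define

$$\ell_I=\sum_Ig_kX_k,\qquad \ell_J=\sum_Jg_kX_k,\qquad \Phi=\sum_Ig_kV_k,\qquad s=\sqrt{\operatorname{Var}\ell_J}.$$

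The Cauchy–Schwarz inequality and (2.6) give $\sum_Jg_k\sqrt{V_k}\le\sqrt{n\Lambda}\,s$. Hence

$$\sum_Jg_kU_k\le\sqrt{n\Lambda}\,s,\qquad\sum_Jg_k\le\sqrt{n\Lambda/\tau}\;s.\tag{2.7}$$

For $k\in I$, (2.1) and (2.6) give $g_kV_k\le\varepsilon+\Gamma\tau\sum_lg_lU_l$. Summing over $I$,

$$\Phi\le n\varepsilon+n\Gamma\tau\big(\Phi+\sqrt{n\Lambda}\,s\big).\tag{2.8}$$

On the other hand,

$$s^2=\operatorname{Cov}(\ell_J,\ell)-\operatorname{Cov}(\ell_J,\ell_I)\le\varepsilon\sum_Jg_k+\Gamma\Phi\sum_Jg_kU_k ,$$

so by (2.7)

$$s\le\sqrt{n\Lambda}\,\big(\varepsilon\tau^{-1/2}+\Gamma\Phi\big).\tag{2.9}$$

The coefficient of $\Phi$ here does not involve $\tau$, which lets us close the two estimates. Substituting (2.9) in (2.8), our choice of $\tau$ gives

$$\Phi\le n\varepsilon+\tfrac12n\sqrt\Lambda\,\varepsilon+\tfrac12\Phi .$$

Thus $\Phi\le3n\sqrt\Lambda\,\varepsilon$. By (2.9), $s\le5n^{3/2}\Lambda\Gamma\varepsilon=250\,\kappa^6n^{3/2}d^2\varepsilon$. Finally, (2.1) and (2.2) give

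$$\mathrm E|\ell|\le\varepsilon+2\Phi+s\le260\,\kappa^6n^{3/2}d^2\,\varepsilon ,$$

and Lemma 1 applies.

We do not claim that these exponents are best possible. Some power of $\kappa$ is necessary, as will be seen in Section 5.

## 3. STABLE "MECE" DUALITY

**THEOREM 4.** *For any $A\ne0$, $c>0$ and $b$, exactly one of the following holds.*

1. *$b\notin Q$. Then $\mathscr C$ is unbounded below, and $\inf\|\nabla\mathscr C\|=\operatorname{dist}(b,Q)>0$.*
2. *$b\in Q\setminus Q^\circ$. Then $\mathscr C$ has a finite infimum but no minimum, and $\inf\|\nabla\mathscr C\|=0$.*
3. *$b\in Q^\circ$. Then $\mathscr C$ has a minimum.*

*In states 2 and 3, $\inf\mathscr C=\max v$. Moreover, for every $z$ and every $b'\in Q$,*

$$\|\delta(z)-\delta^*(b)\|\le K\|\nabla\mathscr C(z)\|,\qquad\|\delta^*(b')-\delta^*(b)\|\le K\|b'-b\|.\tag{3.1}$$

*One may always take $K=\chi(A)$, and no smaller constant serves for all $b$ and $c$. If the rows are non-negative integer vectors of sum $d$, one may also take*

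(i) *$K=2n-1$, when $f_c$ is Rayleigh;*

(ii) *$K=260\,\kappa^6n^{3/2}d^2$, when $c^0\le c\le\kappa c^0$ with $f_{c^0}$ Lorentzian.*

*Proof.* The division into states and the equality of values are (a) and (b), from [1]. We have $\nabla\mathscr C(z)=A^T\delta(z)-b$, and $A^T\delta(z)$ ranges over $Q^\circ$, which is dense in $Q$. This gives the statements on $\inf\|\nabla\mathscr C\|$. The second inequality of (3.1), with the stated constants, comes from Theorems 1–3. The first is its case $b'=A^T\delta(z)$, by (b).

At a stationary point, the first inequality returns the formula $\delta_i^*=c_ie^{A_iz^*}$ of [1]. In state 2 it bounds the error of the estimate without any knowledge of which components of $\delta^*$ vanish.

## 4. GENERALIZED COBB–DOUGLAS BALANCE

With $t_j=e^{z_j}$, stationarity becomes the system of balance equations $\sum_ic_ia_{ij}t^{A_i}=b_j$. For $b\in Q$, Theorem 4 says that any $t>0$ with total imbalance $\varepsilon$ gives the estimate to within $K\varepsilon$. This is so even when the system has no positive solution. From (L4) we obtain:

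**COROLLARY 4.1.** *For any matroid of rank $d\geq1$ on $n$ elements, two maximum-entropy distributions on the bases whose marginals differ by $\varepsilon$ in $\ell_1$ differ by at most $260\,n^{3/2}d^2\varepsilon$ in $\ell_1$.*

The spanning-tree polynomial of a connected graph is real stable. So is any non-zero $\det\sum_jt_ju_ju_j^T$ [9]. For these the constant is $2n-1$.

## 5. A ZERO–ONE COUNTEREXAMPLE

For probability models we take rows $(1,a_i)$ with $a_i\in\mathbb R^n$. We write $P=\operatorname{conv}\{a_i\}$ and $q^\theta=\delta^*(1,\theta)$ for $\theta\in P$.

**THEOREM 5.** *For arbitrarily large $n$ there are distinct points $a_i\in\{0,1\}^n$, with $P$ defined by inequalities having coefficients $0,\pm1$, such that for $c\equiv1$ some $\theta,\theta'\in P$ satisfy*

$$0<\varepsilon:=\|\theta-\theta'\|\le2^{-\sqrt n/4},\qquad\|q^\theta-q^{\theta'}\|\ge\frac{\sqrt\varepsilon}{4n}.$$

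*Hence no bound $\operatorname{poly}(n,\ln(1/\varepsilon))\,\varepsilon^\beta$ with $\beta>1/2$ holds for this class.*

*Proof.* We start from an ill-conditioned zero–one matrix of the kind studied in [11] and [12]. Such matrices were used in [3] to force large dual solutions, by means of a hull with large facet coefficients. We shall instead hide the ill-conditioning inside a hull with small ones.

Let $k$ be large. In $\mathbb R^k$ put $\alpha_0=0$ and $\alpha_j=e_j+e_{j-1}+e_{j-3}$ for $1\le j\le k$, omitting non-positive indices. Let $M$ have rows $\alpha_1,\dots,\alpha_k$. Then $(M^{-1})_{ij}=(-1)^{i-j}s_{i-j}$, where $s_i=0$ for $i<0$, $s_0=1$, and $s_i=s_{i-1}+s_{i-3}$. The largest entry in modulus is $H=s_{k-1}$, and $2^{(k-3)/3}\le H\le2^k$.

Set $\mu_j=(M^{-1})_{kj}/H$ for $j\ge1$, and $\mu_0=-\sum_{j\ge1}\mu_j$. The latter is an alternating sum of terms with monotone moduli. Thus

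$$|\mu_j|\le1=|\mu_1|,\qquad\sum_{j=0}^k\mu_j=0,\qquad\sum_{j=0}^k\mu_j\alpha_j=e_k/H.\tag{5.1}$$

Let $p=4k$ and $n=k+(k+1)p$. Our points are all $(x,u^0,\dots,u^k)$ with $x\in\{0,1\}^k$ and $u^j\in\{0,1\}^p$, subject to $u^j=0$ unless $x=\alpha_j$. The $2^p$ points with $x=\alpha_j$ form *block* $j$. Fewer than $2^k$ points lie in no block.

We claim that $P$ is defined by $u\ge0$ together with

$$\sum_{j:\,\alpha_{ji}=1}u^j_{l_j}\le x_i,\qquad\sum_{j:\,\alpha_{ji}=0}u^j_{l_j}\le1-x_i,\tag{5.2}$$

for all $i\le k$ and all choices of $l_0,\dots,l_k$. Our points satisfy (5.2), since at most one $u^j$ is non-zero. Conversely, given a solution, let $\nu_j=\max_lu^j_l$. Then (5.2) gives $\sum\nu_j\le1$ and

$$x-\sum_j\nu_j\alpha_j\in\Big(1-\sum_j\nu_j\Big)[0,1]^k .$$

So the solution is a convex combination of a point of $[0,1]^k\times\{0\}$ and, with weights $\nu_j$, of points in the hulls of the blocks. This proves the claim.

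For $0\le t\le t_1:=1/(32k^3H)$, give block $j$ the mass $\lambda_j=1+t\mu_j$. Within it, let the bits of $u^j$ independently equal $1$ with probability $1/(2\lambda_j)$. A point of this block then has mass $2^{-p}\exp(h_j+\sigma_j\|u^j\|)$ for a suitable $\sigma_j$, where

$$h_j=\ln\lambda_j+p\ln(2-1/\lambda_j),\qquad|h_j|\le16kt\le1 .$$

Solve $\alpha_j^Ty=h_j-h_0$ for $1\le j\le k$. Then $\|y\|\le k^2H\cdot32kt\le1$. The measure

$$2^{-p}\exp\Big(h_0+y^Tx+\sum_j\sigma_j\|u^j\|\Big)$$

has the prescribed values on the blocks. It gives the other points a total mass at most $\gamma:=8\cdot2^{-3k}$.

Let $q_t$ be its normalization. By (b), $q_t$ is the estimate for its own mean. Let $\bar q_t$ be its restriction to the blocks, normalized. Then $\|q_t-\bar q_t\|\le2\gamma/(k+1)$.

Under $\bar q_t$ the means of the $u$-coordinates do not depend on $t$. By (5.1), the mean of $x$ moves by $te_k/((k+1)H)$, while the mass of block $1$ moves by $t/(k+1)$. Let $\theta,\theta'$ be the means of $q_{t_1},q_0$. For large $k$,

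$$(k+1)\,\varepsilon\le\frac{t_1}H+4n\gamma\le\frac{2t_1}H,\qquad(k+1)\,\|q^\theta-q^{\theta'}\|\ge t_1-4\gamma\ge\frac{t_1}2 .$$

The two estimates differ, so $\varepsilon>0$. Also $\varepsilon\le H^{-2}\le2^{-\sqrt n/4}$, and

$$\frac{\|q^\theta-q^{\theta'}\|^2}{\varepsilon}\ge\frac{t_1H}{8(k+1)}=\frac1{256k^3(k+1)}\ge\frac1{16n^2}.$$

The last assertion of the theorem follows because $n\le(4\log_2(1/\varepsilon))^2$ and $\varepsilon\to0$.

The same vectors show that a power of $\kappa$ is needed in Theorem 3. Take the rows $(x,\mathbf 1-x)$ with $x\in\{0,1\}^k$, which are the bases of a partition matroid. Let $\kappa=2^{4k}$, and give weight $1$ to the $\alpha_j$ and weight $1/\kappa$ to all other points.

In (1.2) take $z=0$, and let $A_iy$ be the affine function of $x$ equal to $\mu_j$ at $\alpha_j$. Its modulus on the cube is at most $3k^2H$. The left side of (1.2) is at least $1$. The norm on the right is at most $2/H+3k^3H2^{-3k}\le3/H$ for large $k$. Thus $K(A,c)\ge H/3\ge\kappa^{1/13}$ for large $k$, while $n$ and $d$ are of order $\ln\kappa$.

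## 6. KULLBACK–LEIBLER ESTIMATION

Means such as those of Theorem 5 are exceptional. Keep the notation of Section 5, let $|\cdot|$ be the Euclidean norm, and put $L=\ln(\sum_ic_i/\min_ic_i)$.

**THEOREM 6.** *Let the $a_i\in\mathbb R^n$ and $c>0$ be arbitrary, and suppose $P$ contains a ball of radius $r>0$. For $0<\eta<1$ there is a set $G\subset P$ with $\operatorname{vol}G\ge(1-\eta)\operatorname{vol}P$ such that*

$$\|q^{\theta'}-q^\theta\|\le\frac{n\sqrt{2L}}{\eta r}\,|\theta'-\theta|\qquad\text{for all }\theta\in G,\ \theta'\in P .$$

*Proof.* We use the sliding-paraboloid argument of Alexandrov, Bakelman and Pucci (see [13]). Scale $c$ to have sum $1$, which does not change $q^\theta$. Let $D$ denote the Kullback–Leibler divergence, and put $\varphi(\theta)=D(q^\theta\|c)$.

The function $\varphi$ is convex, takes values in $[0,L]$, and is continuous on $P$ by Theorem 1. It is smooth in the interior. There $\ln(q_i^\theta/c_i)$ is an affine function of $a_i$ with slope $\nabla\varphi(\theta)$. Hence, for interior $\theta$ and all $\theta'\in P$,

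$$D(q^{\theta'}\|q^\theta)=\varphi(\theta')-\varphi(\theta)-\nabla\varphi(\theta)^T(\theta'-\theta).\tag{6.1}$$

Put $\rho=\eta r/n$ and $\lambda=2L/\rho^2$. Let $G$ be the set of interior $\theta$ for which (6.1) is at most $\frac\lambda2|\theta'-\theta|^2$ for all $\theta'\in P$. This set is closed in the interior of $P$. On it, the asserted bound follows from Pinsker's inequality $\|q-q'\|^2\le2D(q\|q')$.

Let $u\in P$ be at distance more than $\rho$ from the boundary, and let $\theta$ maximize $\varphi(\theta)-\frac\lambda2|\theta-u|^2$ over $P$. Comparison with the value at $u$ gives $|\theta-u|\le\rho$, so $\theta$ is interior. Therefore $u=T(\theta):=\theta-\nabla\varphi(\theta)/\lambda$, and maximality says precisely that $\theta\in G$.

On $G$ we have $0\preceq\nabla^2\varphi\preceq\lambda I$, so the Jacobian determinant of $T$ lies in $[0,1]$. Thus $\operatorname{vol}G\ge\operatorname{vol}T(G)$. The admissible points $u$ include the interior of $P$ contracted by the factor $1-\eta/n$ about the centre of the ball. Its volume is at least $(1-\eta)\operatorname{vol}P$.

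Suppose the $a_i$ are integer points and $P$ is full-dimensional and defined by inequalities with integer coefficients of modulus at most $M$. The barycentre of $n+1$ affinely independent points $a_i$ then has slack at least $1/(n+1)$ in every non-trivial inequality. One may therefore take $r=1/((n+1)M\sqrt n)$, and the constant in Theorem 6 is polynomial in $n$, $M$, $L$ and $1/\eta$.

Finally, return to the setting of Section 2. Let $b_N$ be the average of $N$ independent random rows with mean $b$, drawn from any distribution. Coordinate $j$ of a row has variance at most $d\,b_j$, so (3.1) gives

$$\mathrm E\,\|\delta^*(b_N)-\delta^*(b)\|\le K\,d\sqrt{n/N}.$$

For Rayleigh or Lorentzian weights this is the rate $N^{-1/2}$, with a constant polynomial in $n$ and $d$ and uniform over states 2 and 3. The square-root bound yields only the rate $N^{-1/4}$.
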